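# Stochastic Gradient and Langevin Processes by Gaussian Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorems of Cheng, Yin, Bartlett and Jordan on approximating a diffusion, uniformly in time, by a discrete process with nonconvex potential and state-dependent, possibly non-Gaussian noise. We add a small Gaussian vector to the discrete process and recouple it at every step. One Taylor expansion then replaces the blocking argument and the high-dimensional central limit theorem, and one Itô computation treats both kinds of noise. The proof keeps the original assumptions and step sizes, and improves the non-Gaussian rate from $\tilde O(\delta^{1/8})$ to $O(\delta^{1/6})$. We correct the burn-in time and one exponent in the original statements, and show that both corrections are necessary.

## 1 Introduction

The noise in stochastic gradient descent (SGD) is not Gaussian, and its law changes with the iterate. It is nevertheless common to model SGD by a diffusion. To justify this, Cheng, Yin, Bartlett and Jordan (2020), hereafter CYBJ, considered the chain

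$$w_{k+1}=w_k-\delta\nabla U(w_k)+\sqrt\delta\,\xi(w_k,\eta_k)\tag{1}$$

in $\mathbb R^d$, with i.i.d. $\eta_k$ and centered noise $\xi$. Let $M(x)$ be the positive semidefinite square root of the covariance of $\xi(x,\eta)$. The Gaussian counterpart of (1) is

$$y_{k+1}=y_k-\delta\nabla U(y_k)+\sqrt\delta\,M(y_k)\theta_k,\qquad \theta_k\overset{\text{iid}}{\sim}\mathcal N(0,I).\tag{2}$$

CYBJ showed that both chains stay close, for all time, to the diffusion

$$dx_t=-\nabla U(x_t)\,dt+M(x_t)\,dB_t.\tag{3}$$

Both therefore come close to its invariant distribution $p^*$ in the Wasserstein distance $W_1$.

Their proof for (1) groups the steps into epochs, freezes the noise law on each epoch, applies a quantitative central limit theorem (CLT), and then bounds the cost of freezing. We work one step at a time. Our contributions are as follows.

1. Theorem 1 couples (2) and (3), started at the same point, so that $\sup_k\mathbb E|x_{k\delta}-y_k|=O(\delta^{1/2})$.
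2. Theorem 2 couples (1) and (3) so that $\sup_k\mathbb E|x_{k\delta}-w_k|=O(\delta^{1/6})$. Its proof is that of Theorem 1 plus one Taylor expansion.
3. Corollary 3 recovers both theorems of CYBJ with their explicit step sizes, subject to the corrections in Remark 2.

## 2 Related Work

The proof of CYBJ relies on the CLT of Eldan, Mikulincer and Zhai (2020). It also needs two comparison lemmas across four coupled processes, five displacement estimates, and a Lyapunov function built from eight auxiliary functions. We use none of these.

The closest later work is by Cheng, Zhang and Sra (2022), who already obtain the exponent $1/6$ for random walks on Riemannian manifolds. They assume a bounded drift and twice differentiable noise with identity covariance in the metric, and their bound has logarithmic factors in the step size and the horizon. Their proof also uses blocks, together with a CLT for dependent summands. For Gaussian noise, $C^4$ coefficients and decreasing steps, Pagès and Panloup (2023) obtain nearly first-order bounds from derivative estimates for the semigroup. Konakov, Kucher and Mammen (2026) couple chains and diffusions on a finite horizon by comparing transition densities.

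Our ingredients have well-known sources. Reflection coupling is due to Lindvall and Rogers (1986). Reflecting only an isotropic part of the noise goes back to Priola and Wang (2006), and is used by Gorham et al. (2019) and CYBJ. The concave distance, and the interpolation between synchronous and reflection coupling, follow Eberle (2016). Lemma 1 is a Lindeberg replacement step, an elementary $W_1$ relative of Lemma 1.6 of Zhai (2018). Gaussian smoothing as a route to couplings appears in Yurinskii (1977). Preserving the conditional law of one process given the history of another is the idea of intertwining (Rogers and Pitman, 1981; Diaconis and Fill, 1990).

What we add is to carry a Gaussian perturbation of fixed variance along the chain. The non-Gaussian noise then enters the reflection coupling only as a small jump.

## 3 Motivating Example

Let $d=1$, $U=0$ and $\xi=\pm1$, so that (1) is a random walk. One step is at $W_1$ distance of order $\sqrt\delta$ from a Brownian increment. Summing this over $1/\delta$ steps gives nothing useful, which is why earlier proofs form blocks.

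Consider instead $w_k+\sigma Z$, where $Z$ is an independent standard Gaussian. We now have to compare $\sigma Z+\sqrt\delta\,\xi$ with $\sigma Z+\sqrt\delta\,\theta$. These laws are smooth and share two moments, and Lemma 1 puts them within $\delta^{3/2}/\sigma^2$ of each other. The perturbed walk can therefore be realized as a Brownian motion with a jump of at most this mean size at each grid time. Over unit time the total error is of order

$$\sigma+\sqrt\delta/\sigma^2,$$

and we choose $\sigma=\delta^{1/6}$. The comparison is made conditionally on $w_k$, so it does not matter if the law of $\xi$ depends on the state.

## 4 Assumptions and Definitions

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. The following assumptions are those of CYBJ, and hold throughout.

**Assumption 1.** The potential $U$ is $C^1$, its gradient is $L$-Lipschitz, and $\nabla U(0)=0$. For some $m>0$, $R$ and $L_R$,

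$$\begin{aligned}\langle\nabla U(x)-\nabla U(y),x-y\rangle&\ge m|x-y|^2&&\text{if }|x-y|\ge R,\\ |\nabla U(x)-\nabla U(y)|&\le L_R|x-y|&&\text{if }|x-y|\le R.\end{aligned}$$

**Assumption 2.** For all $x,y$ we have $\mathbb E\,\xi(x,\eta)=0$ and $M(x)\succ2cI$, where $c>0$. Almost surely, $|\xi(x,\eta)|\le\beta$ and $|\xi(x,\eta)-\xi(y,\eta)|\le L_\xi|x-y|$.

Set $N(x)=\sqrt{M(x)^2-c^2I}$. We use the constants of CYBJ, dropping the subscripts from their $c_m$, $\alpha_q$ and $\mathcal R_q$:

$$L_N=\frac{4\beta L_\xi}{c},\qquad \alpha=\frac{L_R+L_N^2}{2c^2},\qquad \mathcal R=\max\Big\{R,\frac{16\beta^2L_N}{mc}\Big\},$$

$$A=\alpha\mathcal R^2,\qquad\lambda=\min\Big\{\frac m2,\frac{c^2}{16\mathcal R^2}\Big\}e^{-7A/3},\qquad K=L+L_N^2,\qquad D^2=R^2+\frac{\beta^2}m.$$

We take $\mathcal R>0$, since otherwise the theorems of CYBJ are vacuous. Let $\ell$ be the least Lipschitz constant of $\nabla U$.

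**Remark 1.** If $R>0$, subdividing segments shows that $\ell\le L_R$. If $R=0$, the condition on $L_R$ is empty, and we read it as $\ell\le L_R$. The proof of CYBJ uses this reading too (their Lemma 1, Case 2), and their Gaussian theorem fails without it (Appendix C.2).

The definitions give

$$4dc^2\le\operatorname{tr}M(x)^2\le\beta^2,\qquad 2\lambda\le m\le\ell\le\min\{L,L_R\},\qquad \lambda R^2\le\beta^2/64.\tag{4}$$

## 5 Main Results

We state the Gaussian case first.

**Theorem 1.** *Let $\mathbb E|x_0|<\infty$ and $\mathbb E|y_0|^2\le D^2$. Let $\epsilon>0$ and*

$$\delta\le\min\Big\{\frac1{2\ell},\frac{\epsilon^2}{\beta^2}\Big\}.\tag{5}$$

*There is a coupling of the processes (2) and (3) such that, for every $k$,*

$$\mathbb E|x_{k\delta}-y_k|\le e^{A/2}\Big(\frac43e^{-\lambda k\delta}\,\mathbb E|x_0-y_0|+\frac{12K\epsilon}{\lambda}\Big).\tag{6}$$

*Moreover,*

$$W_1(p^*,\mathrm{Law}(y_k))\le3De^{A-\lambda k\delta}+e^{A/2}\,\frac{12K\epsilon}{\lambda}.\tag{7}$$

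Non-Gaussian noise needs one more condition on the step size.

**Theorem 2.** *Theorem 1 holds with the chain $w_k$ of (1) in place of $y_k$, provided that in addition*

$$\delta\le\frac{K^2\epsilon^6}{d^2\beta^6}.\tag{8}$$

Accuracy $\hat\epsilon$ is thus reached in $\tilde O(\hat\epsilon^{-2})$ steps of (2), or $\tilde O(\hat\epsilon^{-6})$ steps of (1). The second count is $\tilde O(\hat\epsilon^{-8})$ in CYBJ. Our conditions on $\delta$ follow from theirs over their whole parameter range, in every dimension.

**Corollary 3** (Theorems 1 and 2 of CYBJ). *Let $\hat\epsilon>0$, put $\epsilon=\lambda e^{-7A/3}\hat\epsilon/(16K)$, and assume $\epsilon\le\mathcal R/(A+1)$. Let $w_k$ be one of the following chains, with $\mathbb E|w_0|^2\le D^2$.*

*(a) The chain (2), with*

$$\delta\le\frac{\lambda^2\hat\epsilon^2}{512\beta^2(L^2+L_N^4)e^{14A/3}}.$$

*(b) The chain (1), with $\delta\le T/(\Lambda_i\log\Lambda_i)$ for $i=1,2$, where*

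$$\Lambda_1=\frac{36d\beta^2}{\epsilon^2L},\qquad\Lambda_2=\frac{2^{14}d\beta^4}{\epsilon^4L^2},$$

$$T=\min\Big\{\frac1{16L},\frac{\beta^2}{8L^2D^2},\frac{\epsilon}{32\sqrt L\beta},\frac{\epsilon^2}{128\beta^2},\frac{\epsilon^4L_N^2}{2^{14}\beta^2c^2}\Big\}.$$

*If $x_0=w_0$, a single coupling satisfies $\mathbb E|x_{k\delta}-w_k|\le\hat\epsilon$ for all $k$. Furthermore, $W_1(p^*,\mathrm{Law}(w_n))\le2\hat\epsilon$ whenever*

$$n\ge\frac1{\lambda\delta}\Big(A+\log\frac{3D}{\hat\epsilon}\Big).\tag{9}$$

**Remark 2.** Corollary 3 corrects the printed statements in two places. Appendix C.2 shows that both theorems are false without either correction.

- The printed burn-in is $n\ge(3A/\delta)\log(D^2/\hat\epsilon)$, which lacks the factor $1/\lambda$. The original proofs also end with a term decaying as $e^{-\lambda n\delta}$, so they too require this factor.
- The printed upper bound on $\hat\epsilon$ has $\exp(7\alpha\mathcal R/3)$ in place of $\exp(7\alpha\mathcal R^2/3)$. With the square restored it becomes $\epsilon\le\mathcal R/(A+1)$, which is what the original lemmas assume.

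In case (a), CYBJ impose a second bound on $\delta$, which we do not need.

## 6 Application to Stochastic Gradient Descent

Let $H(w)$ be the covariance of one sampled gradient. The large-noise SGD of CYBJ takes steps of size $s$ with batches of size $b_1$. To each step it adds $\rho\sqrt s$ times the difference of two independent gradient estimates with batch size $b_2$. This is a chain of the form (1), with step size $s$ and noise covariance $(s/b_1+2\rho^2/b_2)H(w)$.

Suppose that Assumption 1 holds, that the errors of the sampled gradients are bounded and Lipschitz, and that $H$ is uniformly positive definite. Fix $b_1$ and $b_2$, and let $s\to0$ with $s/b_1+2\rho^2/b_2$ held constant. The diffusion (3) then stays fixed, and Assumption 2 holds uniformly in $s$. By Theorem 2, the algorithm stays within $O(s^{1/6})$ of this diffusion for all time, from any common start with second moment at most $D^2$.

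# Appendix

## A Proofs for Convergence (Theorems 1 and 2)

### A.1 Proof Overview

We prove both theorems at once. Write $w_k$ for either chain, and $\nu_w$ for the law of its noise at the state $w$.

1. Appendix A.2 realizes the perturbed chain as an Itô process $v_t$ with small jumps, and couples $x_t$ to it by reflection.
2. Appendix A.3 shows that a function of $|x_t-v_t|$ contracts over one step, up to a small error.
3. Appendix A.4 sums the recursion.

Three elementary estimates are deferred to Appendix B. Besides standard Itô calculus, we use two textbook facts.

- **Duality.** For laws with finite mean, $W_1(\mu,\mu')$ is the supremum of $\int h\,d(\mu-\mu')$ over 1-Lipschitz $h$ (Villani, 2009, Remark 6.5).
- **Measurable selection.** For a continuous nonnegative cost on Polish spaces, an optimal coupling can be chosen as a measurable function of its marginals (Villani, 2009, Corollary 5.22).

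### A.2 A Coupling Construction

**Lemma 1.** *Let $\sigma>0$ and $w\in\mathbb R^d$. Let $\xi=\xi(w,\eta)$ and $Z,\theta\sim\mathcal N(0,I)$ be independent. Then*

$$W_1\big(\sigma Z+\sqrt\delta\,\xi,\ \sigma Z+\sqrt\delta\,M(w)\theta\big)\le\delta^{3/2}\beta^3/\sigma^2.$$

*Proof.* Let $h$ be 1-Lipschitz and put $\bar h(x)=\mathbb Eh(x+\sigma Z)$. Differentiate three times along a vector $b$, placing one derivative on $h$ and two on the Gaussian density. By Cauchy–Schwarz,

$$|\partial_b^3\bar h(x)|=\sigma^{-2}\,\big|\mathbb E\big[\partial_bh(x+\sigma Z)\,(\langle b,Z\rangle^2-|b|^2)\big]\big|\le\sqrt2\,|b|^3/\sigma^2.$$

The vectors $\xi$ and $M(w)\theta$ have the same mean and covariance. Taylor expansion at $0$ therefore gives

$$\big|\mathbb E\bar h(\sqrt\delta\,\xi)-\mathbb E\bar h(\sqrt\delta\,M(w)\theta)\big|\le\frac{\sqrt2\,\delta^{3/2}}{6\sigma^2}\big(\mathbb E|\xi|^3+\mathbb E|M(w)\theta|^3\big).$$

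Since $|\xi|\le\beta$ and $\mathbb E|M(w)\theta|^4\le3\beta^4$, the bracket is at most $4\beta^3$. Duality completes the proof. ∎

Take $\sigma=\epsilon/\sqrt d$ for the chain (1), and $\sigma=0$ for the chain (2). For each $w$ there is then a joint law $\pi_w$ of three vectors $(G,\xi,Z)$ such that

$$G\sim\mathcal N(0,\sigma^2I+\delta M(w)^2),\qquad(\xi,Z)\sim\nu_w\otimes\mathcal N(0,I),\qquad\mathbb E|\sigma Z+\sqrt\delta\,\xi-G|\le\delta K\epsilon.\tag{10}$$

For (2), take $G=\sqrt\delta\,\xi$. For (1), take an optimal coupling for the displayed cost, chosen measurably in $w$. By Lemma 1 its cost is at most $d\beta^3\delta^{3/2}/\epsilon^2$, which is at most $\delta K\epsilon$ by (8).

Now let the following be independent: the pair $(x_0,w_0)$; a vector $Z_0\sim\mathcal N(0,I)$; Brownian motions $V,W$ in $\mathbb R^d$ and $V^0$ in $\mathbb R$; and uniform random variables revealed at the times $\delta,2\delta,\dots$. We work in the filtration they generate.

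**The chain and its perturbation.** Given $(w_k,Z_k)$, define for $t\in[k\delta,(k+1)\delta)$

$$v_t=w_k+\sigma Z_k-(t-k\delta)\nabla U(w_k)+c(V_t-V_{k\delta})+N(w_k)(W_t-W_{k\delta}).\tag{11}$$

Define $G_k$ by writing the left limit of $v$ at $(k+1)\delta$ as $w_k-\delta\nabla U(w_k)+G_k$. Using the next uniform variable, draw $(\xi_k,Z_{k+1})$ from the conditional law of $(\xi,Z)$ given $G=G_k$ under $\pi_{w_k}$. Then set

$$w_{k+1}=w_k-\delta\nabla U(w_k)+\sqrt\delta\,\xi_k.$$

We claim that *$Z_k$ is standard Gaussian and independent of $(w_0,\dots,w_k)$.* This holds for $k=0$. Suppose it holds for $k$, and condition on $(w_0,\dots,w_k)$. Since $c^2I+N^2=M^2$, the vector $G_k$ has the law required in (10). So $(G_k,\xi_k,Z_{k+1})$ has law $\pi_{w_k}$, and in particular $(\xi_k,Z_{k+1})$ has law $\nu_{w_k}\otimes\mathcal N(0,I)$. This proves the claim for $k+1$.

The same conditional law shows that $(w_k)$ is the required Markov chain, and that each jump of $v$ has expected size at most $\delta K\epsilon$.

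**The diffusion.** Write $z_t=x_t-v_t$, $r_t=|z_t|$ and $\gamma_t=z_t/r_t$, with $\gamma_t=0$ if $r_t=0$. Fix a Lipschitz function $\omega(r)$ that equals $0$ for $r\le\epsilon$ and $\pi$ for $r\ge2\epsilon$. Let $x_t$ solve

$$\begin{aligned}dx_t&=-\nabla U(x_t)\,dt+c\,d\tilde V_t+N(x_t)\,dW_t,\\ d\tilde V_t&=dV_t+\gamma_t\big[(\cos\omega(r_t)-1)\langle\gamma_t,dV_t\rangle+\sin\omega(r_t)\,dV^0_t\big].\end{aligned}\tag{12}$$

Thus $d\tilde V$ equals $dV$ when $r_t\le\epsilon$, and is its reflection when $r_t\ge2\epsilon$.

The adapted process $v$ has already been constructed. The coefficients of (12) are uniformly Lipschitz in $x_t$, by Lemma 5 and because $\omega$ vanishes near $0$. Hence (12) has a unique strong solution.

The covariance rate of $\tilde V$ is $I+(\cos^2\omega+\sin^2\omega-1)\gamma\gamma^T=I$, and its covariation with $W$ is zero. By Lévy's characterization, $dB=M(x)^{-1}(c\,d\tilde V+N(x)\,dW)$ defines a Brownian motion. So $x_t$ solves (3).

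### A.3 One Step Contraction

Put $a=\alpha/2+1/(4\mathcal R^2)$ and $\kappa=e^{-a\mathcal R^2}\ge\frac34e^{-A/2}$. Define $f$ by $f(0)=0$ and

$$f'(r)=\min\{r/\epsilon,1\}\,\exp\big(-a\min\{r,\mathcal R\}^2\big).$$

The ratio $f'(r)/r$, extended continuously to $r=0$, is nonincreasing. Also

$$0\le f'\le1,\qquad f'(r)/r\le1/\epsilon,\qquad\kappa(r-\epsilon/2)\le f(r)\le r.\tag{13}$$

Let $\phi_k=\mathbb Ef(r_{k\delta})$ and $g_k=\mathbb E|\nabla U(w_k)|^2$. Both are finite, because the drift is Lipschitz and the noise has bounded variance.

**Lemma 2.** *For every $k$,*

$$\phi_{k+1}\le e^{-\lambda\delta}\phi_k+\delta K\Big(\frac{11\epsilon}2+\frac{\delta^2g_k}{2\epsilon}\Big).$$

*Proof.* Work on $[k\delta,(k+1)\delta)$ and drop the index $t$. Put $S=N(x)-N(w_k)$ and $\chi=2c^2(1-\cos\omega(r))$. By (11) and (12), the real process $r^2$ has drift

$$-2\langle z,\nabla U(x)-\nabla U(w_k)\rangle+\|S\|^2+\chi$$

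and quadratic variation rate $4|Sz|^2+4\chi r^2$.

The function $F(s)=f(\sqrt s)$ has a Lipschitz, nonincreasing derivative. So the one-dimensional Itô formula applies to $F(r^2)=f(r)$, where we take second derivatives from the right. Discard the term $2F''|Sz|^2\le0$, and use $f'=2rF'$ and $f''=2F'+4r^2F''$. The drift of $f(r)$ is then at most

$$\frac{f'(r)}r\Big(-\langle z,\nabla U(x)-\nabla U(w_k)\rangle+\frac12\|S\|^2\Big)+\frac\chi2f''(r).\tag{14}$$

We now replace $w_k$ by $v$. Put $\Delta=|v-w_k|$ and

$$Q(x,v)=-\langle x-v,\nabla U(x)-\nabla U(v)\rangle+\|N(x)-N(v)\|^2.$$

Lemma 5 gives $\frac12\|S\|^2\le\|N(x)-N(v)\|^2+L_N^2\Delta^2/16$. By (13), the expression (14) is therefore at most

$$\Gamma+L\Delta+\frac{L_N^2\Delta^2}{16\epsilon},\qquad\text{where}\quad\Gamma=\frac{f'(r)}r\,Q(x,v)+\frac\chi2f''(r).$$

Lemma 5 also gives $Q\le(\ell+L_N^2)r^2$ for all $r$, and $Q\le-\frac34mr^2$ for $r\ge\mathcal R$. We distinguish three cases.

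**Case 1: $r\le2\epsilon$.** Here $\chi f''\le0$, since $\chi=0$ for $r\le\epsilon$ and $f''\le0$ for $r>\epsilon$. Using $\lambda f(r)\le2\lambda\epsilon\le K\epsilon$, we get

$$\Gamma\le2K\epsilon\le-\lambda f(r)+3K\epsilon.$$

**Case 2: $2\epsilon<r<\mathcal R$.** Here $\chi=4c^2$ and $f''=-2arf'$. Since $\ell+L_N^2\le2c^2\alpha$,

$$\Gamma\le(2c^2\alpha-4c^2a)\,rf'(r)=-\frac{c^2}{\mathcal R^2}\,rf'(r).$$

**Case 3: $r>2\epsilon$ and $r\ge\mathcal R$.** Here $f''=0$, so $\Gamma\le-\frac34m\,rf'(r)$.

In Cases 2 and 3 we have $rf'(r)\ge\kappa f(r)$. Since $\kappa\min\{3m/4,c^2/\mathcal R^2\}\ge\lambda$, it follows that $\Gamma\le-\lambda f(r)$ there. Using $\Delta\le\epsilon/2+\Delta^2/(2\epsilon)$, we conclude that in every case the drift of $f(r)$ is at most

$$-\lambda f(r)+K\Big(\frac{7\epsilon}2+\frac{\Delta^2}{2\epsilon}\Big).$$

The terms of $v_t-w_k$ in (11) are orthogonal in $L^2$, because $Z_k$ is independent of $w_k$ and the Brownian increments are independent of both. Hence, by (5),

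$$\mathbb E\Delta^2\le d\sigma^2+\delta^2g_k+\delta\beta^2\le2\epsilon^2+\delta^2g_k.$$

The martingale part of $f(r)$ has bounded integrands. Integrating $d(e^{\lambda t}f(r_t))$ and taking expectations gives

$$\mathbb Ef(r_{(k+1)\delta-})\le e^{-\lambda\delta}\phi_k+\delta K\Big(\frac{9\epsilon}2+\frac{\delta^2g_k}{2\epsilon}\Big).$$

Since $f$ is 1-Lipschitz, the jump of $v$ adds at most $\delta K\epsilon$. ∎

### A.4 Proof of Theorems 1 and 2

The decrease of the potential cancels the term $g_k$. Let $u_k=\mathbb EU(w_k)-\inf U$ and

$$\Phi_k=\phi_k+K\delta^2u_k/\epsilon.$$

By (5), $\ell\delta^2\beta^2\le\epsilon^2/2$. Lemmas 2 and 3 therefore give

$$\Phi_{k+1}\le e^{-\lambda\delta}\Phi_k+6\delta K\epsilon,\qquad\Phi_0\le\mathbb E|x_0-w_0|+\epsilon+\frac{K\epsilon}{4\lambda}.$$

Since $\lambda\delta\le1/4$, we have $\delta/(1-e^{-\lambda\delta})\le\delta+1/\lambda\le5/(4\lambda)$. Summing the recursion,

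$$\phi_k\le\Phi_k\le e^{-\lambda k\delta}\,\mathbb E|x_0-w_0|+\epsilon+\frac{31K\epsilon}{4\lambda}.$$

Now use (13), $\mathbb E|\sigma Z_k|\le\epsilon$ and $K\ge2\lambda$:

$$\mathbb E|x_{k\delta}-w_k|\le\frac{\phi_k}\kappa+\frac{3\epsilon}2\le\frac1\kappa\Big(e^{-\lambda k\delta}\,\mathbb E|x_0-w_0|+\frac{9K\epsilon}\lambda\Big).$$

As $1/\kappa\le\frac43e^{A/2}$, this proves (6).

For (7), take $x_0\sim p^*$. Then $x_{k\delta}\sim p^*$ for every $k$, and Lemma 4 gives $\mathbb E|x_0-w_0|\le2e^{A/2}D$. Substitute this into (6). ∎

## B Auxiliary Estimates

### B.1 Energy Bounds

By Assumption 1 and $m\le\ell$, for any two points at distance $r=|x-w|$,

$$\langle\nabla U(x)-\nabla U(w),x-w\rangle\ge mr^2-2\ell r^2\,\mathbf 1\{r<R\}.\tag{15}$$

The next lemma is the usual descent argument, under an approximate Polyak–Łojasiewicz inequality.

**Lemma 3.** *If $\delta\le1/(2\ell)$ and $\mathbb E|w_0|^2\le D^2$, then*

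$$u_{k+1}\le e^{-\lambda\delta}u_k-\tfrac12\delta g_k+\delta\ell\beta^2,\qquad\lambda u_0\le\tfrac12\ell\beta^2.$$

*Proof.* Integrating (15) along a segment gives

$$U(x)\ge U(w)+\langle\nabla U(w),x-w\rangle+\tfrac m2|x-w|^2-\ell R^2.$$

Minimizing over $x$,

$$U(w)-\inf U\le\frac{|\nabla U(w)|^2}{2m}+\ell R^2.\tag{16}$$

By (4), it follows that $\lambda u_k\le g_k/4+\ell\beta^2/64$. Since $\nabla U$ is $\ell$-Lipschitz and the noise is centered,

$$u_{k+1}\le u_k-\delta g_k+\tfrac\ell2(\delta^2g_k+\delta\beta^2)\le u_k-\tfrac34\delta g_k+\tfrac12\delta\ell\beta^2.$$

These two bounds and $1-\lambda\delta\le e^{-\lambda\delta}$ give the first claim.

For the second, $U(w_0)\le U(0)+\ell|w_0|^2/2$ and (16) at $w=0$ give $u_0\le\ell R^2+\ell D^2/2$. By (4), $\lambda u_0\le(\frac3{128}+\frac14)\ell\beta^2$. ∎

**Lemma 4.** $\mathbb E_{p^*}|x|^2\le e^AD^2$.

*Proof.* By Itô's formula and (15) with $w=0$,

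$$\tfrac d{dt}\mathbb E|x_t|^2\le-2m\,\mathbb E|x_t|^2+4\ell R^2+\beta^2.$$

Here $4\ell R^2\le8c^2A\le2\beta^2A$. So from a fixed starting point $x$,

$$\mathbb E|x_t|^2\le e^{-2mt}|x|^2+(A+\tfrac12)\beta^2/m\le e^{-2mt}|x|^2+e^AD^2.$$

By invariance, for every $j>0$,

$$\mathbb E_{p^*}\min\{|x|^2,j\}\le\mathbb E_{p^*}\min\{e^{-2mt}|x|^2+e^AD^2,\,j\}.$$

Let $t\to\infty$ and then $j\to\infty$. ∎

### B.2 Regularity of $N$

**Lemma 5.** *Let $r=|x-v|$. Then $\|N(x)-N(v)\|\le L_Nr/4$ and $Q(x,v)\le(\ell+L_N^2)r^2$. If $r\ge\mathcal R$, then $Q(x,v)\le-\frac34mr^2$.*

*Proof.* We use the standard perturbation argument for matrix square roots. By Assumption 2,

$$\|N(x)^2-N(v)^2\|=\|M(x)^2-M(v)^2\|\le2\beta L_\xi r.$$

Put $E=N(x)-N(v)$, so that $N(x)^2-N(v)^2=N(x)E+EN(v)$. Since $N\succeq cI$,

$$2c\|E\|^2\le\operatorname{tr}\big(E\,(N(x)E+EN(v))\big)\le2\beta L_\xi r\,\|E\|.$$

This proves the first claim, and the second follows from it.

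We also have $\|E\|\le2\beta$, so $\|E\|^2\le\beta L_Nr/2$. Since $\beta\ge2c$, we have $\mathcal R\ge32\beta L_N/m$. For $r\ge\mathcal R$ this gives $\|E\|^2\le mr^2/64$, and Assumption 1 gives the last claim. ∎

## C Recovering the Original Statements

### C.1 Proof of Corollary 3

We check that the conditions of CYBJ imply ours. First, $\epsilon\le\mathcal R/(A+1)$ implies $\epsilon^2\le1/(4\alpha)\le c^2/(2\ell)$, and so $\epsilon^2/\beta^2\le1/(8\ell)$. Thus (5) holds as soon as $\delta\le\epsilon^2/\beta^2$.

In case (a), the hypothesis reads

$$\delta\le\frac{K^2}{2(L^2+L_N^4)}\cdot\frac{\epsilon^2}{\beta^2}\le\frac{\epsilon^2}{\beta^2}.$$

In case (b), a positive step size requires $\Lambda_1,\Lambda_2>1$. Let $\Lambda$ be the larger of the two. The ratio $\Lambda_1^2/\Lambda_2=81d/1024$ is closest to $1$ at $d=13$, so

$$2\log\Lambda\ge|\log(81d/1024)|\ge\log(1053/1024)>1/64.$$

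Hence $\delta\le128T/\Lambda\le\epsilon^2/\beta^2$.

It remains to check (8). By (4), $\alpha\ge m/(2c^2)$ and $\mathcal R\ge64dcL_N/m$. So $\epsilon\le1/(\alpha\mathcal R)$ gives $\epsilon L_N/c\le1/(32d)$. The last entry in the definition of $T$ then gives $T\le\epsilon^2/(2^{24}d^2\beta^2)$, and

$$\delta\le\frac{128T}{\Lambda_2}\le\frac{L^2\epsilon^6}{2^{31}d^3\beta^6}\le\frac{K^2\epsilon^6}{d^2\beta^6}.$$

Theorems 1 and 2 therefore apply. Their error term satisfies $12e^{A/2}K\epsilon/\lambda\le\frac34\hat\epsilon$, and (9) makes the first term of (7) at most $\hat\epsilon$. ∎

### C.2 Necessity of the Corrections

**The burn-in time.** Fix an instance with $L_\xi>0$ and $w_0=0$. Fix an admissible $\hat\epsilon<\frac12\mathbb E_{p^*}|x|$, an admissible $\delta$, and an $n$ satisfying the printed burn-in condition.

Replace $(U,\xi)$ by $(sU,\sqrt s\,\xi)$ with $0<s\le1$. This leaves $p^*$, $\alpha$, $\mathcal R$, $D$ and $\epsilon$ unchanged, and divides every upper bound on $\delta$ by $s$. All printed hypotheses therefore continue to hold. But $w_n\to0$ in $L^1$ as $s\to0$, so

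$$W_1(p^*,\mathrm{Law}(w_n))\to\mathbb E_{p^*}|x|>2\hat\epsilon.$$

This applies to both chains. The argument $D^2/\hat\epsilon$ of the printed logarithm must also change: shrinking all lengths sends it below $1$, which would permit $n=0$.

**The exponent.** Let $d=13$ and $U(x)=|x|^2/2$, and let $\xi$ be uniform on the sphere of radius $\beta$. The assumptions hold with $m=L=L_R=1$, $R=\beta$, $c=\beta/8$ and $L_\xi=1/32$. Then $L_N=1$, $\mathcal R=128\beta$, $A=2^{20}$ and $\alpha\mathcal R=2^{13}/\beta$.

Take $\epsilon^2=460\beta^2$. The printed restriction on $\hat\epsilon$ reads $\epsilon\le e^{7(\alpha\mathcal R-A)/3}\mathcal R/(A+1)$, which holds for small $\beta$. We have $T=1/16$ and $1<\Lambda_2<\Lambda_1=468/460$, so $\delta=3$ is admissible for (1). It is admissible for (2) as well, where both printed bounds are at least $460$.

With $x_0=w_0=0$, either chain satisfies $w_{k+1}=-2w_k+\sqrt3\,\xi_k$. Hence $\mathbb E|w_k|\ge2^{k-1}\sqrt3\,\mathbb E|\xi_0|\to\infty$, while $\mathbb E|x_t|$ stays bounded.

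**The reading of $L_R$ when $R=0$.** Let $d=1$, $U(x)=x^2/2$ and $\xi=\pm3$, with $\beta=3$, $m=L=c=1$ and $L_N=1/10$. If $R=L_R=0$ were allowed, then $\epsilon=7$ and $\delta=5/2$ would satisfy the corrected hypotheses of the Gaussian theorem. The chain (2) diverges at this step size, in the same way as above.
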